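\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\title{\LARGE \bf A Size-Uniform Arrhenius Law for Limit Violations in\\ Lattice-Like Power Networks under Weak Colored Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Quadratic performance measures describe the fluctuations of a linearized power network. They do not say how long the nonlinear network respects its limits on line angles, frequencies and rates of change of frequency. Classical exit theory answers this question only for a network of fixed size. We prove an Arrhenius law whose error is uniform in the number of nodes $N$. We consider lossless swing equations with sinusoidal flows and independent Ornstein--Uhlenbeck fluctuations of small amplitude $\sigma$ at every node. All local parameters are heterogeneous within fixed positive bounds. The graph has bounded degree and satisfies a Poincar\'e inequality, as rings and grids of any dimension do. The operating point is unloaded, or spatially periodic, or satisfies a gain condition, and the angle limits lie where line flows are restoring. We show that the probability of a violation before time $T$ is $\min\{1,T\sum_\alpha e^{-V_\alpha/\sigma^2}\}$ up to a factor $e^{o(1)/\sigma^2}$, where $V_\alpha$ is the nonlinear action barrier of limit $\alpha$. The error is uniform over all $N$ and all $T$ above a constant. For these networks the critical noise variance is therefore of order $1/\log(NT)$. For tight limits, the exponents are given to leading order by local quadratic performance measures.
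\end{abstract}

\section{Introduction}
Protection devices in a power grid act when a line angle, a frequency or a rate of change of frequency (RoCoF) leaves a prescribed interval. Under fluctuating renewable generation, the basic question is how long the grid runs before this happens anywhere. Much of the analytical literature studies a more tractable proxy, the variance of outputs of the linearized swing equations~\cite{Bamieh12,Tegling15,Poolla17}. Coletta, Bamieh and Jacquod~\cite{Coletta18} extended these quadratic measures to noise with a finite correlation time and related them to resistance distances; see also~\cite{Tyloo20}. How far such measures predict rare events is less clear. The total variance can correlate poorly with the rate of phase slips~\cite{Hindes23}, while for linear power flows the variances of individual lines do rank overloads~\cite{Nesti18}.

For a fixed network and vanishing noise, exit times follow the Arrhenius law of Freidlin and Wentzell~\cite{FW}. This approach has been applied to oscillator networks with white noise~\cite{DeVille12,Schafer17}, with sharp prefactors for first order rings~\cite{Berglund24}, and through WKB methods with colored and non-Gaussian noise~\cite{Hindes19}. It does not say how weak the noise must be in a network of $N$ nodes. Arguments based on the total energy need $N\sigma^2$ to be small, where $\sigma$ is the noise amplitude per node. The heuristic escape criterion of~\cite{Tyloo19} also gives a critical $\sigma^2$ of order $1/N$ on a ring. Estimates uniform in size are known for reversible systems, such as strongly coupled gradient diffusions~\cite{Barret10,DiGesu15} and spin or particle dynamics in large volumes, where the nucleation rate is proportional to the volume~\cite{Bovier10}. These works rely on a Gibbs measure, which is not available under colored noise. A large swing network also has a vanishing spectral gap, and inertia rules out a maximum principle.

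In this work we prove an Arrhenius law that is uniform in $N$. It concerns lossless networks with bounded local parameters, no bottlenecks, and independent Gaussian colored noise at every node. The operating point must be unloaded, periodic, or of moderate gain, and the angle limits must lie where the flows are restoring. No relation between damping, inertia and noise intensity is assumed. In the unloaded and periodic cases, both $N$ and the time horizon may be exponentially large in $1/\sigma^2$. The total energy then exceeds every barrier by far, and large excursions may be under way at many places at once. The violation rate is nevertheless a sum of local Arrhenius rates, to exponential accuracy.

The proof adapts two classical tools. The first is regularity theory, namely hole filling~\cite{Widman71} and Campanato iteration~\cite{Giaquinta83}. Regularity theory was used to control sensitivities in convex equilibrium models in~\cite{Naddaf97}. The second is the derivation of large deviations from Gaussian isoperimetry~\cite{Borell75,Ledoux96}. The new step joins them in an induction over time. As long as large excursions are sparse, the response to a change in the noise is bounded independently of $N$. This bound in turn shows that large excursions remain sparse.

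Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:model} defines the model and states the main theorem. Section~\ref{sec:det} derives deterministic response bounds, from which the theorem is proved in Sec.~\ref{sec:proof}. Section~\ref{sec:appl} applies it to quadratic measures and to the critical noise level, and Sec.~\ref{sec:concl} concludes. Local energy estimates are proved in the Appendix.

\section{Mathematical notation}\label{sec:notation}
The network is a connected simple graph with $N\ge2$ nodes. Its lines are oriented arbitrarily, and the incidence matrix $\bm B$ satisfies $(\bm B^\top\bm\psi)_e=\psi_i-\psi_j$ for $e=(i,j)$. Functions of line vectors, and products of line vectors, act componentwise.

The set of nodes within graph distance $R$ of $x$ is $\cB_R(x)$. For a space-time point $z=(x,t)$ we define the cylinder
\[
 Q_R(z)=\cB_R(x)\times[t-R^2,t].
\]
We omit the center when it is clear. If $z'\in Q_s(z)$, then $Q_R(z')\subset Q_{s+R}(z)$. Space-time sets $H$ carry the measure $|H|$ given by counting nodes and integrating over time.

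We write $|\cdot|$ for the Euclidean norm. For a set of nodes $U$, $\|\cdot\|_U$ is the Euclidean norm restricted to $U$, or to the lines with at least one end in $U$. The corresponding $\mathcal L_2$ norm on a cylinder is $\|\cdot\|_Q$, and $\|\cdot\|$ is the $\mathcal L_2$ norm over all nodes and times. The local energy of a trajectory $\bm\psi$ is measured by
\[
 a[\bm\psi](i,t)=\dot\psi_i^2+\sum_{e\ni i}(\bm B^\top\bm\psi)_e^2,\qquad
 [\bm\psi]_Q^2=\int_Q a[\bm\psi].
\]
The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameter $\kappa$ introduced below, unless a subscript shows a further dependence.

\section{POWER NETWORK MODEL}\label{sec:model}
Let $\bm\theta^\star$ be an equilibrium of the lossless swing equations, with line angles $\theta_e^\star=(\bm B^\top\bm\theta^\star)_e$. The deviations $\bm\varphi=\bm\theta-\bm\theta^\star$ and $\bm y=\bm B^\top\bm\varphi$ obey
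\begin{equation}\label{eq:swing}
\begin{gathered}
 \bm M\ddot{\bm\varphi}+\bm D\dot{\bm\varphi}+\bm B F^0(\bm y)=\bm h,\\
 F^0_e(y)=b_e[\sin(\theta^\star_e+y)-\sin\theta_e^\star].
\end{gathered}
\end{equation}
Here $\bm M=\textrm{diag}(\{m_i\})$ and $\bm D=\textrm{diag}(\{d_i\})$ contain the inertia and damping coefficients, and the $b_e$ are susceptances. As in~\cite{Coletta18}, the power fluctuations are obtained by filtering white noise,
\begin{equation}\label{eq:filter}
 \dot h_i=-h_i/\tau_i+p_i\sqrt{2/\tau_i}\;\sigma\xi_i .
\end{equation}
We take the $\xi_i$ to be independent standard white noises. At long times $h_i$ has variance $\sigma^2p_i^2$ and correlation time $\tau_i$. All trajectories start from rest, meaning that $\bm\varphi$, $\dot{\bm\varphi}$ and $\bm h$ vanish for $t\le0$. The linearization of~(\ref{eq:swing}) is $\cL\bm\varphi=\bm h$, with
\[
 \cL\bm\varphi=\bm M\ddot{\bm\varphi}+\bm D\dot{\bm\varphi}+\bm L\bm\varphi,\qquad
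 \bm L=\bm B\,\textrm{diag}(\{w_e\})\bm B^\top ,
\]
and $w_e=b_e\cos\theta^\star_e$.

We monitor a family of outputs $\ell_\alpha(t)$. It consists of all line angles $y_e$ and of any chosen frequencies $\dot\varphi_i$ and RoCoFs $\ddot\varphi_i$. Each output is attached to a node $x_\alpha$, which for a line is one of its ends, and has an open interval $I_\alpha$ of allowed values. The lifetime of the operating state is
\[
 \cT=\inf\{t:\ell_\alpha(t)\notin I_\alpha\textrm{ for some }\alpha\}.
\]
Replacing $\sigma\bm\xi$ in~(\ref{eq:filter}) by a deterministic control $\bm u\in\mathcal L_2$ defines $\bm h^u$, $\bm\varphi^u$, $\ell_\alpha^u$ and $\cT^u$. The barrier of output $\alpha$ and the total rate are
\begin{align}
 V_\alpha&=\inf\{\tfrac12\|\bm u\|^2:\cT^u<\infty,\ \ell^u_\alpha(\cT^u)\notin I_\alpha\},\\
 \Gamma&=\sum\nolimits_\alpha e^{-V_\alpha/\sigma^2},
\end{align}
with $\inf\emptyset=\infty$. Our assumptions involve two numbers, $\kappa\ge7$ and $r>0$.

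\begin{assumption}[Bounded local parameters]\label{as:local}\ \\
All degrees are at most $\kappa$. All $m_i,d_i,p_i,\tau_i,b_e$ lie in $[1/\kappa,\kappa]$, and $|\theta_e^\star|\le\pi/2-1/\kappa$. The limits satisfy $(-r,r)\subset I_\alpha\subset(-\kappa,\kappa)$, and for every line
\begin{equation}\label{eq:limits}
 |\theta^\star_e+y/2|\le\pi/2-1/(2\kappa)\quad\textrm{for }y\in I_e .
\end{equation}
\end{assumption}

Condition~(\ref{eq:limits}) says that the change in flow has the sign of $y$. It allows limits beyond the maximum of the sine, up to $\pm(\pi-1/\kappa)$ on an unloaded line.

\begin{assumption}[No bottlenecks]\label{as:poincare}\ \\
For all nodes $x$, all $R\ge1$ and all $\bm\psi\in\mathbb R^N$,
\begin{equation}\label{eq:poincare}
 \min_{\bar\psi\in\mathbb R}\|\bm\psi-\bar\psi\|_{\cB_R(x)}\le\kappa R\,\|\bm B^\top\bm\psi\|_{\cB_{\kappa R}(x)}.
\end{equation}
\end{assumption}

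This Poincar\'e inequality involves only the unweighted graph. It holds for paths, rings, rectangular grids and tori, also after adding any lines of bounded length, with $\kappa$ depending only on that length and on the dimension. Indeed, each ball then lies in a product of paths or cycles of diameter $O(R)$, whose spectral gap is at least of order $R^{-2}$.

On a loaded line the noise changes the mean flow by $O(\sigma^2)$. The last assumption keeps these changes from adding up to a large shift of the mean angles. Let $\Lambda_T$ be the supremum of $|(\bm B^\top\bm\psi)_e(t)|$ over all lines, all $t\le T$, and all solutions from rest of $\cL\bm\psi=\bm B\bm f$ with $\sup_{e,t}|f_e(t)|\le1$.

\begin{assumption}[Operating point]\label{as:load}\ \\
At least one of the following holds.

(a) The network is unloaded, that is, all $\theta_e^\star$ vanish.

(b) It is periodic: a group of graph automorphisms with at most $\kappa$ node orbits preserves $\bm\theta^\star$ and all $m_i,d_i,p_i,\tau_i,b_e$.

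(c) $\sigma\Lambda_T\le c_0$, where $c_0>0$ is a sufficiently small constant depending only on $\kappa$.
\end{assumption}

We show in Sec.~\ref{sec:det} that $\Lambda_T\le C\min\{\sqrt N,e^{CT}\}$. Cases (a) and (b) place no restriction on $N$ or $T$.

\begin{theorem}[Size-uniform Arrhenius law]\label{thm:main}\ \\
Let $0<\varepsilon<1/2$. There are $\sigma_0>0$ and $T_0\ge1$, depending only on $\kappa$, $r$ and $\varepsilon$, with the following property. For all $\sigma\le\sigma_0$, all $T\ge T_0$, and every network satisfying Assumptions~\ref{as:local}--\ref{as:load},
\begin{equation}\label{eq:main}
 e^{-\varepsilon/\sigma^2}\le\frac{\PP(\cT\le T)}{\min\{1,T\Gamma\}}\le e^{\varepsilon/\sigma^2}.
\end{equation}
Moreover, $\PP(\cT>T)\le\varepsilon$ whenever $T\Gamma\ge e^{\varepsilon/\sigma^2}$.
\end{theorem}

For a fixed network and $\sigma\to0$ this gives the classical law $\sigma^2\log\cT\to\min_\alpha V_\alpha$. The point of the theorem is that $\sigma_0$ and $T_0$ depend neither on $N$ nor on the spectral gap of $\bm L$.

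\section{SIZE-INDEPENDENT RESPONSE BOUNDS}\label{sec:det}
This section uses only Assumptions~\ref{as:local} and~\ref{as:poincare}. We first modify the flows outside the limits. Let $\chi$ be a smooth even function with values in $[0,1]$, equal to $1$ for $|s|\le\pi/2-1/(2\kappa)$ and to $0$ for $|s|\ge\pi/2-1/(4\kappa)$. With $\chi$ evaluated at $\theta_e^\star+y/2$, set
\[
 F_e(y)=\chi F_e^0(y)+(1-\chi)w_ey,\quad g_e(y)=w_ey-F_e(y).
\]
Since $F_e^0(y)=2b_e\sin(y/2)\cos(\theta_e^\star+y/2)$, we have
\begin{equation}\label{eq:sector}
\begin{gathered}
 cy^2\le yF_e(y)\le Cy^2,\qquad |g_e(y)|\le C\min\{1,y^2\},\\
 |g_e'(y)|\le C_0\min\{1,|y|\},\qquad |g_e''(y)|\le C,
\end{gathered}
\end{equation}
where $C_0$ depends only on $\kappa$. From now on, trajectories solve~(\ref{eq:swing}) with $F$ in place of $F^0$, that is,
\begin{equation}\label{eq:mod}
 \cL\bm\varphi=\bm h+\bm Bg(\bm y).
\end{equation}
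By~(\ref{eq:limits}), this changes neither $\cT$ nor $V_\alpha$.

\begin{proposition}[Decay in space]\label{pr:space}\ \\
There is $\gamma\in(0,1/2]$, depending only on $\kappa$, such that the following holds. Let $\bm y=\bm B^\top\bm\psi$, and let $\bm q=\bm BF(\bm y)$ or $\bm q=\bm L\bm\psi$. Then for $1\le s\le R$,
\begin{equation}\label{eq:space}
 \|\bm y\|_{\cB_s}\le C(s/R)^{2\gamma}\|\bm y\|_{\cB_R}+CR\|\bm q\|_{\cB_R}.
\end{equation}
\end{proposition}
\begin{proof}
We use only the first property in~(\ref{eq:sector}), which $w_ey$ shares with $F_e$. Put $X=\|\bm y\|_{\cB_s}$ and $Y=\|\bm y\|_{\cB_{4\kappa s}}$. Let $\chi_i\in[0,1]$ equal $1$ on $\cB_{s+1}$, vanish outside $\cB_{2s+1}$, and change by at most $1/s$ across a line. Let $\bar\psi$ be the minimizer in~(\ref{eq:poincare}) for $\cB_{4s}$. Then $\sum_iq_i\chi_i(\psi_i-\bar\psi)$ equals
\[
 \sum_{e=(i,j)}\!F_e(y_e)\Big[\tfrac{\chi_i+\chi_j}{2}\,y_e+(\chi_i-\chi_j)\big(\tfrac{\psi_i+\psi_j}{2}-\bar\psi\big)\Big].
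\]
The first terms sum to at least $cX^2$. A line with $\chi_i\neq\chi_j$ has both ends in $\cB_{4s}\setminus\cB_s$. Hence~(\ref{eq:poincare}) gives
\[
 X^2\le CY\sqrt{Y^2-X^2}+CsY\|\bm q\|_{\cB_{4\kappa s}}.
\]
Choose $\vartheta\in(0,1)$ with $C\sqrt{1-\vartheta^2}\le\vartheta^2/2$. If $X>\vartheta Y$, the first term on the right is at most $X^2/2$. In all cases, therefore, $X\le\vartheta Y+Cs\|\bm q\|_{\cB_{4\kappa s}}$. Iteration over the radii $(4\kappa)^ks\le R$ gives~(\ref{eq:space}).
\end{proof}

\begin{proposition}[Decay in space and time]\label{pr:linear}\ \\
If $\cL\bm\psi=\bm h+\bm B\bm f$ on $Q_R(z)$ and $1\le s\le R$, then
\begin{align}
 [\bm\psi]_{Q_s}&\le C\big(\tfrac sR\big)^{1+\gamma}[\bm\psi]_{Q_R}+C\|\bm f\|_{Q_R}+CR\|\bm h\|_{Q_R},\label{eq:decay}\\
 a[\bm\psi](z)&\le C\big([\bm\psi]^2_{Q_1}+\|\bm f\|^2_{Q_1}+\|\bm h\|^2_{Q_1}\big).\label{eq:point}
\end{align}
\end{proposition}

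The proof is in the Appendix. We combine~(\ref{eq:decay}) with the following standard iteration~\cite{Giaquinta83}. Put $\beta=\gamma/2$. Suppose that $X\ge0$ is nondecreasing and that, for $s_0\le s\le s'\le R$,
\begin{equation}\label{eq:iter1}
 X(s)\le C_1\big[(s/s')^{1+\gamma}+\mu\big]X(s')+s'A .
\end{equation}
Choose $\vartheta\in(0,1)$ with $2C_1\vartheta^\beta\le1$, and put $\mu_0=\vartheta^{1+\gamma}$. If $\mu\le\mu_0$, then $X(\vartheta s')/(\vartheta s')\le\vartheta^\beta X(s')/s'+A/\vartheta$ as long as $\vartheta s'\ge s_0$. Consequently, for $s_0\le s\le R$,
\begin{equation}\label{eq:iter2}
 X(s)/s\le C\big[(s/R)^\beta X(R)/R+A\big],
\end{equation}
with $C$ depending only on $C_1$ and $\gamma$.

As a first application, let $\cL\bm\psi=\bm B\bm f$ from rest. Take $X(s)=[\bm\psi]_{Q_s}$ and $A=C\sup_t|\bm f(t)|$. Since $X$ is bounded, we may let $R\to\infty$ in~(\ref{eq:iter2}). Together with~(\ref{eq:point}) this gives
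\begin{equation}\label{eq:peak}
 a[\bm\psi](z)^{1/2}\le C\sup\nolimits_t|\bm f(t)|.
\end{equation}
In particular $\Lambda_T\le C\sqrt N$. The bound $\Lambda_T\le Ce^{CT}$ is Gronwall's inequality in the maximum norm.

The next result is the main deterministic step. It allows the line weights to change by amounts of order one, and even to become negative, on a sparse set.

\begin{proposition}[Sparse perturbations]\label{pr:sparse}\ \\
There is $\delta_1>0$, depending only on $\kappa$, and for every $n\ge1$ there are $R_n,C_n\ge1$, depending only on $\kappa$ and $n$, with the following property. Suppose that, up to time $t$,
\[
 \cL\bm\psi=\bm h+\bm B(\bm\zeta\,\bm B^\top\bm\psi),\qquad|\zeta_e(t')|\le C_0 .
\]
Let $H$ be the set of $(i,t')$ such that $|\zeta_e(t')|>\delta_1$ for some $e\ni i$. Suppose that $|H\cap Q_{R_n}(z)|\le n$ for all $z$ up to time $t$. Then, for all such $z$ and $1\le s\le R$,
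\begin{align}
 [\bm\psi]_{Q_s}/s&\le C_n\big[(s/R)^\beta[\bm\psi]_{Q_R}/R+\|\bm h\|_{Q_R}\big],\label{eq:sp1}\\
 a[\bm\psi](z)^{1/2}&\le C_n\big[R^{-1-\beta}[\bm\psi]_{Q_R}+\|\bm h\|_{Q_R}\big].\label{eq:sp2}
\end{align}
\end{proposition}
\begin{proof}
Write $a=a[\bm\psi]$. All points below have time at most $t$.

\emph{Step 1: the small coefficients.} Let $\bm f$ be the part of $\bm\zeta\bm B^\top\bm\psi$ on the lines where $|\zeta_e|\le\delta_1$, so that $\|\bm f\|_Q\le\delta_1[\bm\psi]_Q$. The remaining part produces a nodal forcing that is supported on $H$ and bounded by $Ca^{1/2}$. We add it to $\bm h$. For small $\delta_1$, (\ref{eq:decay}), (\ref{eq:iter2}) and~(\ref{eq:point}) then give, for every $z$ and $S\ge1$,
\begin{equation}\label{eq:volterra}
 a(z)\le C\Big(S^{-2}[\bm\psi]^2_{Q_S(z)}+\|\bm h\|^2_{Q_S(z)}+\int_{H\cap Q_S(z)}a\Big).
\end{equation}

\emph{Step 2: causality.} Let $R_n=(J+1)S$, where $S$ and the integer $J$ are chosen below. Fix $z$, and put $Q^0=\{z\}$, $Q^j=Q_{jS}(z)$ and
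\[
 A(z)=S^{-2}[\bm\psi]^2_{Q_{R_n}(z)}+\|\bm h\|^2_{Q_{R_n}(z)}.
\]
Let $a_j(t')$ be the supremum of $a$ over the points of $Q^j$ with time at most $t'$, or zero if there are none. Let $\nu(t')$ be the measure of the part of $H\cap Q^{J+1}$ before $t'$. This function is continuous and at most $n$. By~(\ref{eq:volterra}),
\[
 a_j(t')\le CA(z)+C\int_{-\infty}^{t'}a_{j+1}\dd\nu,\qquad 0\le j<J,
\]
and by~(\ref{eq:point}), $a_J\le CS^2A(z)$. A time-ordered $j$-fold integral against $\nu$ is at most $n^j/j!$. Hence
\[
 a(z)\le CA(z)\big[e^{Cn}+S^2(Cn)^J/J!\big].
\]
Given $S$, choose $J$ so that the last term in the bracket is at most $1$. Then $a(z)\le Ce^{Cn}A(z)$.

\emph{Step 3: large scales.} Fix a center, put $X(s)=[\bm\psi]_{Q_s}$, and let $s'\ge2R_n$. We integrate the last bound over $z\in H\cap Q_{s'/2}$. For any $z'$, the points $z$ with $z'\in Q_{R_n}(z)$ lie in one cylinder of radius $R_n$ ending no later than $t$. Those in $H$ thus have measure at most $n$. By Fubini's theorem,
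\[
 \int_{H\cap Q_{s'/2}}a\le Cne^{Cn}\big(S^{-2}X(s')^2+\|\bm h\|_{Q_{s'}}^2\big).
\]
Now apply~(\ref{eq:decay}) on $Q_{s'/2}$ with $\bm f=\bm\zeta\bm B^\top\bm\psi$. For $s\le s'/2$ and $s'\le R$ we obtain~(\ref{eq:iter1}) with
\[
 \mu=\delta_1+(ne^{Cn})^{1/2}/S,\qquad A=C_n\|\bm h\|_{Q_R},
\]
and with $C_1$ independent of $n$. For $s>s'/2$, (\ref{eq:iter1}) is trivial once $C_1\ge4$. We take $\delta_1\le\mu_0/2$, and then $S$ so large that $\mu\le\mu_0$. Now~(\ref{eq:iter2}) gives~(\ref{eq:sp1}) for $s\ge2R_n$. Smaller radii follow from the monotonicity of $X$ after increasing $C_n$. Finally, (\ref{eq:sp1}) with $s=1$ and~(\ref{eq:point}) give~(\ref{eq:sp2}).
\end{proof}

\begin{proposition}[Controlled trajectories]\label{pr:control}\ \\
(i) At all times, $|\dot{\bm\varphi}^u|+|\bm y^u|+|\bm h^u|\le C\|\bm u\|$.

(ii) Let $\|\bm u\|\le\rho$ and $\delta>0$. The set of $(i,t)$ such that $|y_e^u(t)|>\delta/2$ for some $e\ni i$ has measure at most $n_0$, where $n_0$ depends only on $\kappa$, $\rho$ and $\delta$.

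(iii) For all $\alpha$, $t\ge1$ and $\lambda\in\mathbb R$ there is a control $\tilde{\bm u}$ with $\ell_\alpha^{\tilde u}(t)=\ell^u_\alpha(t)+\lambda$ and $\|\tilde{\bm u}-\bm u\|\le C(1+\|\bm u\|)|\lambda|$.
\end{proposition}
\begin{proof}
We drop the superscript $u$.

(i) The filter gives $\sup_t|\bm h|+\|\bm h\|\le C\|\bm u\|$. The energy $\frac12\dot{\bm\varphi}^\top\bm M\dot{\bm\varphi}+\sum_e\int_0^{y_e}F_e$ has derivative $\dot{\bm\varphi}^\top(\bm h-\bm D\dot{\bm\varphi})$. With~(\ref{eq:sector}) this gives (i), and also $\|\dot{\bm\varphi}\|\le C\|\bm u\|$.

(ii) Let $\bm q=\bm BF(\bm y)$, so that $|\bm q|\le C|\bm y|$ and $|\dot{\bm q}|\le C|\dot{\bm\varphi}|$. The equation of motion gives
\[
 \bm q^\top\bm M^{-1}\bm q=\bm q^\top\bm M^{-1}(\bm h-\bm D\dot{\bm\varphi})+\dot{\bm q}^\top\dot{\bm\varphi}-\tfrac{\dd}{\dd t}(\bm q^\top\dot{\bm\varphi}).
\]
Integration yields $\|\bm q\|\le C\rho$. By~(\ref{eq:space}) with $s=1$, we have $\max_e|y_e|\le CR^{-2\gamma}\rho+CR|\bm q|$. Fix $R$ so that the first term is at most $\delta/4$. The times at which $\max_e|y_e|>\delta/2$ then have measure at most $CR^2\rho^2/\delta^2$. By (i), at most $C\rho^2/\delta^2$ lines are involved at any one time.

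(iii) Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,-1]$ and $\chi(0)=\dot\chi(0)=\ddot\chi(0)=1$. For $t'\le t$, add $\pm\lambda\chi(t'-t)$ to $\varphi_{x_\alpha}(t')$, with the sign that changes $\ell_\alpha(t)$ by $\lambda$. Define $\tilde{\bm h}$ from~(\ref{eq:mod}) and $\tilde{\bm u}$ from~(\ref{eq:filter}), and keep $\tilde{\bm u}=\bm u$ after time $t$. Up to time $t$, the difference $\tilde{\bm h}-\bm h$ is supported in $Q_1(x_\alpha,t)$. By~(\ref{eq:sector}) and (i), this difference and its time derivative are bounded by $C(1+\|\bm u\|)|\lambda|$.
\end{proof}

\section{PROOF OF THE ARRHENIUS LAW}\label{sec:proof}
\subsection{Choice of constants}\label{sec:const}
It is convenient to use the barriers
\[
 W_\alpha=\inf\{\tfrac12\|\bm u\|^2:\ell_\alpha^u(t)\notin I_\alpha\textrm{ for some }t\}
\]
of the modified system~(\ref{eq:mod}), and the rate $\Gamma_W=\sum_\alpha e^{-W_\alpha/\sigma^2}$. Proposition~\ref{pr:control}(i), and (iii) with $\bm u=0$, give
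\begin{equation}\label{eq:Wbounds}
 cr^2\le W_\alpha\le W_*,
\end{equation}
where $W_*$ depends only on $\kappa$.

Extremely large networks can be treated directly. The flows in the original system~(\ref{eq:swing}) are bounded. Hence $|\varphi_i(1)-\sigma Z_i|\le C$, where the $Z_i$ are independent centered Gaussians with variances in $[c,C]$. The graph contains at least $cN$ lines with pairwise distinct ends. For each of them, the event $\sigma(Z_i-Z_j)>2C+\kappa$ forces $\cT\le1$. These events are independent, and for $\sigma\le1$ each has probability at least $e^{-K_0/\sigma^2}$, with $K_0$ depending only on $\kappa$. Setting $K=\max\{K_0,W_*\}+1$, we find
\begin{equation}\label{eq:huge}
 \PP(\cT>1)\le\exp(-ce^{1/\sigma^2})\quad\textrm{if }N>e^{K/\sigma^2}.
\end{equation}

Now fix $\rho=\sqrt{12K}$, which is at least $\sqrt{2W_*}+1$, and $\delta=\delta_1/C_0$. Take $n_0$ from Proposition~\ref{pr:control}(ii), and put $n=2n_0+2$ and $R_*=R_n$. These numbers, and $C_n$, depend only on $\kappa$.

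Call $(i,t)$ \emph{hot} if $|y_e(t)|>\delta$ for some $e\ni i$. Call a trajectory \emph{sparse up to $t$} if its hot set has measure at most $n_0+1$ in every cylinder of radius $R_*$ ending no later than $t$. Controlled trajectories with $\|\bm u\|\le\rho$ are sparse at all times. We compare two trajectories through
\[
 \Delta(x,t)=a[\bm\varphi-\tilde{\bm\varphi}](x,t)^{1/2}+|h_x(t)-\tilde h_x(t)|.
\]
By the equation of motion, their outputs satisfy $|\ell_\alpha(t)-\tilde\ell_\alpha(t)|\le C\Delta(x_\alpha,t)$.

Suppose that both trajectories are sparse up to $t$. Write
\begin{equation}\label{eq:zeta}
 g(\bm y)-g(\tilde{\bm y})=\bm\zeta\,(\bm y-\tilde{\bm y}),
\end{equation}
where $\zeta_e$ is the average of $g_e'$ between $\tilde y_e$ and $y_e$. By~(\ref{eq:sector}), the set $H$ of this $\bm\zeta$ lies in the union of the two hot sets, so Proposition~\ref{pr:sparse} applies. If $\bm h-\tilde{\bm h}=\bm h^v$ for a control $\bm v$ of any size, we let $R\to\infty$ in~(\ref{eq:sp1}) and~(\ref{eq:sp2}). For all $z$ up to time $t$ and all $s\ge1$, this gives
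\begin{equation}\label{eq:lip}
 \Delta(z)+[\bm\varphi-\tilde{\bm\varphi}]_{Q_s(z)}/s\le C\|\bm v\|.
\end{equation}
If moreover $\bm v=0$ on $Q_{2R}(z)$, the filter gives $|h^v(z)|+\|\bm h^v\|_{Q_R(z)}\le CRe^{-3R^2/\kappa}\|\bm v\|$. Then~(\ref{eq:sp2}) and~(\ref{eq:lip}) yield
\begin{equation}\label{eq:far}
 \Delta(z)\le CR^{-\beta}\|\bm v\|.
\end{equation}

\subsection{Locality of the barriers}
\begin{proposition}[Local controls]\label{pr:local}\ \\
Let $0<\eta\le c$.

(i) If $\|\bm u\|\le\rho$ and $\ell^u_\alpha$ comes within distance $\eta$ of the complement of $I_\alpha$, then $\|\bm u\|\ge\sqrt{2W_\alpha}-C\eta$.

(ii) There is $S$, depending only on $\kappa$ and $\eta$, with the following property. For each $\alpha$ there is a control $\bm u_\alpha$, supported in $\cB_S(x_\alpha)\times[0,S^2]$, with $\|\bm u_\alpha\|\le\sqrt{2W_\alpha}+C\eta\le\rho$, under which $\ell_\alpha(S^2)$ is at distance at least $\eta$ from $I_\alpha$.

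(iii) $\Gamma\le\Gamma_W\le C_{\eta,r}\,e^{C\eta/\sigma^2}\Gamma$.
\end{proposition}
\begin{proof}
Delaying a control only delays its trajectory, so (i) follows from Proposition~\ref{pr:control}(iii).

For (ii), take a control of norm at most $\sqrt{2W_\alpha}+\eta$ with $\ell_\alpha(t)\notin I_\alpha$, delayed so that $t\ge S^2$. Use Proposition~\ref{pr:control}(iii) to move $\ell_\alpha(t)$ a further $2\eta$ away from $I_\alpha$. Then set the control to zero outside $Q_S(x_\alpha,t)$. By~(\ref{eq:far}), this changes $\ell_\alpha(t)$ by at most $CS^{-\beta}$, which is below $\eta$ for large $S$. A time shift gives $\bm u_\alpha$.

For (iii), note first that $W_\alpha\le V_\alpha$. Let $\alpha'$ be an output that leaves its interval first under $\bm u_\alpha$. Then $V_{\alpha'}\le\frac12\|\bm u_\alpha\|^2\le W_\alpha+C\eta$. Comparing with the trajectory at rest in~(\ref{eq:far}), we see that outputs at distance greater than $S+2R$ from $x_\alpha$ stay below $CR^{-\beta}$ in absolute value. This is less than $r$ for large $R$. Since degrees are bounded, at most $C_{\eta,r}$ outputs $\alpha$ share the same $\alpha'$.
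\end{proof}

\subsection{Persistence of sparsity}
We use the following form of Gaussian isoperimetry~\cite{Borell75,Ledoux96}. Here $\bm\xi+\bm v$ denotes the Brownian path shifted by the primitive of $\bm v\in\mathcal L_2$. Let $G$ and $E$ be events with $\PP(G)\ge1/4$, and let $b\ge1$. If $E$ contains no point $\bm\xi_0+\bm v$ with $\bm\xi_0\in G$ and $\|\bm v\|\le b$, then
\begin{equation}\label{eq:iso}
 \PP(E)\le e^{-(b-1)^2/2}.
\end{equation}

\begin{proposition}[Tracking of controls]\label{pr:noise}\ \\
Let $\sigma\le c$, $N\le e^{K/\sigma^2}$ and $1\le T\le e^{K/\sigma^2}$, and let Assumption~\ref{as:load} hold. There is an event $\Omega$ with $\PP(\Omega^c)\le e^{-3K/\sigma^2}$ and the following property. For every $\eta>0$ and every $z$ up to time $T$, there is an event $G\subset\Omega$ with $\PP(G^c)\le C_\eta\sigma^2$ such that, whenever
\[
 \bm\xi_0\in G,\qquad\|\bm u\|\le\rho,\qquad\bm\xi=\bm\xi_0+\bm u/\sigma\in\Omega,
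\]
the trajectory driven by $\bm\xi$ and the trajectory $\bm\varphi^u$ satisfy $\Delta\le\eta$ on $Q_{R_*}(z)$.
\end{proposition}
\begin{proof}
Choose times $0=t_0<\dots<t_{k_*}=T$ with $k_*\le CT$. We take the steps so short that $\cB_{R_*}(x)\times[t_k,t_{k+1}]$ always has measure at most $1$. Let $\Omega_k$ be the event that the hot set has measure at most $n_0$ in $Q_{R_*}(x,t_j)$ for all $x$ and all $j\le k$. On $\Omega_k$ the trajectory is sparse up to $t_{k+1}$. We show by induction that
\begin{equation}\label{eq:induct}
 \PP(\Omega_k^c)\le kNe^{-(\rho/\sigma-1)^2/2}.
\end{equation}
Since $\rho^2/2=6K$, the right side is at most $e^{-3K/\sigma^2}$ for small $\sigma$. The case $k=0$ is trivial. Assume~(\ref{eq:induct}) for some $k<k_*$, and consider times up to $t_{k+1}$.

\emph{Step 1: fluctuations are small.} Let $X$ be $y_e(t)$ or $\dot\varphi_i(t)$, and let $\bar X$ be a median of $X$ conditional on $\Omega_k$. By~(\ref{eq:lip}), two noises in $\Omega_k$ that differ by $\bm v$ give values of $X$ that differ by at most $C\sigma\|\bm v\|$. Apply~(\ref{eq:iso}) with $G=\Omega_k\cap\{X\le\bar X\}$, and again with the opposite inequality. Integrating the resulting tail bounds gives $\EE[1_{\Omega_k}(X-\bar X)^2]\le C\sigma^2$.

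Since $g$ is bounded, the linear energy estimate for~(\ref{eq:mod}) gives the crude bound $\EE X^2\le CNT$. Therefore $\EE[1_{\Omega_k^c}|X|]\le Ce^{-K/(2\sigma^2)}\le C\sigma$. It follows that $|\bar X|\le C(|\EE X|+\sigma)$, and so
\begin{equation}\label{eq:second}
 \EE[1_{\Omega_k}X^2]\le C\big[\sigma^2+(\EE X)^2\big].
\end{equation}

\emph{Step 2: means are small.} This is the only use of Assumption~\ref{as:load}. In case (a) the solution is an odd function of the noise, and all means vanish. Otherwise let $\mu(t)=\max_{e,\,t'\le t}|\EE y_e(t')|$. We have $\cL\,\EE\bm\varphi=\bm B\,\EE g(\bm y)$, and by~(\ref{eq:sector}) and~(\ref{eq:second}),
\[
 |\EE g_e(y_e(t))|\le C[\sigma^2+\mu(t)^2].
\]
Thus $\mu(t)\le C\Lambda_T[\sigma^2+\mu(t)^2]$. In case (c), with $2Cc_0<1$, this excludes $\mu(t)=\sigma$. As $\mu$ is continuous and $\mu(0)=0$, we get $\mu<\sigma$.

In case (b) the vectors $\EE\bm\varphi$ and $\bm B\,\EE g(\bm y)$ are constant on orbits. On such vectors the linear equation is that of a connected network with one node per orbit. The sizes of adjacent orbits differ by a factor of at most $\kappa$. After the equation of each orbit is multiplied by its size divided by $N$, the parameters of this network therefore lie in $[c,C]$. It has at most $\kappa$ nodes, so its line angles and frequencies are uniformly exponentially stable. Hence $\Lambda_T$ may be replaced by $C$ in the preceding argument, and again $\mu<\sigma$ for small $\sigma$.

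In both cases $m_i\EE\ddot\varphi_i+d_i\EE\dot\varphi_i$ is bounded by $C\sigma$, so $|\EE\dot\varphi_i|\le C\sigma$. By~(\ref{eq:second}),
\begin{equation}\label{eq:small}
 \EE\big[1_{\Omega_k}a[\bm\varphi](z)\big]\le C\sigma^2 .
\end{equation}

\emph{Step 3: tracking.} Let $\bm\xi_0$ and $\bm\xi=\bm\xi_0+\bm u/\sigma$ lie in $\Omega_k$, with $\|\bm u\|\le\rho$. Denote their trajectories by $\bm\varphi_0$ and $\bm\varphi$, and put $\bm\psi=\bm\varphi-\bm\varphi_0-\bm\varphi^u$. Define $\bm\zeta$ by~(\ref{eq:zeta}) for the sparse pair $\bm\varphi,\bm\varphi^u$. The inputs cancel, and
\[
 \cL\bm\psi=\bm B(\bm\zeta\,\bm B^\top\bm\psi)+\bm B[\bm\zeta\bm y_0-g(\bm y_0)].
\]
The last term is a nodal forcing bounded by $Ca[\bm\varphi_0]^{1/2}$. By~(\ref{eq:lip}) and Proposition~\ref{pr:control}(i), $[\bm\psi]_{Q_R}\le CR$ on every cylinder with $R\ge1$. Fix $z$ and $R$, let $Q=Q_{R+R_*}(z)$, and set
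\[
 Z=[\bm\varphi_0]_Q^2+\sup\nolimits_Qh_0^2 .
\]
On $Q_{R_*}(z)$, (\ref{eq:sp2}) gives $a[\bm\psi]^{1/2}\le C(R^{-\beta}+Z^{1/2})$, and~(\ref{eq:point}) gives $a[\bm\varphi_0]\le CZ$. Hence $\bm\varphi$ and $\bm\varphi^u$ satisfy
\[
 \Delta\le C(R^{-\beta}+Z^{1/2})\quad\textrm{on }Q_{R_*}(z).
\]
Choose $R$ with $CR^{-\beta}\le\eta/2$, and let $G=\Omega_k\cap\{CZ^{1/2}\le\eta/2\}$. By~(\ref{eq:small}) and the maximal inequality for Ornstein--Uhlenbeck processes, $\EE[1_{\Omega_k}Z]\le C_\eta\sigma^2$. Markov's inequality gives $\PP(G^c)\le C_\eta\sigma^2$. Thus $\Omega_k$ has the stated property up to time $t_{k+1}$.

\emph{Step 4: closing the induction.} Take $z=(x,t_{k+1})$ and $\eta=\delta/2$ in Step 3. Let $E$ be the part of $\Omega_k$ on which the hot set has measure greater than $n_0$ in $Q_{R_*}(z)$. Suppose that $\bm\xi_0+\bm u/\sigma\in E$ with $\bm\xi_0\in G$ and $\|\bm u\|\le\rho$. Then every hot point of this cylinder is incident to a line with $|y_e^u|>\delta/2$, which contradicts Proposition~\ref{pr:control}(ii). By~(\ref{eq:iso}), $\PP(E)\le e^{-(\rho/\sigma-1)^2/2}$. Summing over $x$ gives~(\ref{eq:induct}) for $k+1$. Finally, we set $\Omega=\Omega_{k_*-1}$.
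\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We choose $\eta$ small in terms of $\kappa$ and $\varepsilon$. We take $S$ from Proposition~\ref{pr:local}(ii) and set $T_0=S^2$. Last, we choose $\sigma_0\le\eta$ small in terms of $\kappa$, $r$ and $\varepsilon$. Assume first that $N,T\le e^{K/\sigma^2}$.

\emph{Upper bound.} Fix $\alpha$ and $t\le T$. Let $E$ be the part of $\Omega$ on which $\ell_\alpha\notin I_\alpha$ at some time in $[t-1,t]$. Take $G$ from Proposition~\ref{pr:noise} at $z=(x_\alpha,t)$. Suppose that $\bm\xi_0+\bm u/\sigma\in E$ with $\bm\xi_0\in G$ and $\|\bm u\|\le\rho$. Then $\ell_\alpha^u$ comes within $C\eta$ of the complement of $I_\alpha$, so $\|\bm u\|\ge\sqrt{2W_\alpha}-C\eta$ by Proposition~\ref{pr:local}(i). Hence~(\ref{eq:iso}) gives $\PP(E)\le e^{-(W_\alpha-C\eta)/\sigma^2}$. Summing over outputs and time intervals,
\[
 \PP(\cT\le T)\le2T\Gamma_We^{C\eta/\sigma^2}+e^{-3K/\sigma^2}.
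\]
The last term is at most $\Gamma_W$ by~(\ref{eq:Wbounds}). The upper bound in~(\ref{eq:main}) now follows from Proposition~\ref{pr:local}(iii).

\emph{Lower bound.} Split the outputs into at most $C_\eta$ classes, such that the balls $\cB_S(x_\alpha)$ are disjoint within each class. Keep the class that contributes most to $\Gamma_W$. For each $\alpha$ in it, delay $\bm u_\alpha$ by $jS^2$, for $0\le j<\lfloor T/S^2\rfloor$. This produces controls $\bm u_\nu$, $\nu=(\alpha,j)$, with disjoint supports. The Wiener integrals $X_\nu=\int\bm u_\nu^\top\bm\xi\dd t/\|\bm u_\nu\|$ are therefore independent standard Gaussians. Put $E_\nu=\{X_\nu\ge\|\bm u_\nu\|/\sigma\}$. Then
\begin{equation}\label{eq:trial}
 \PP(E_\nu)\ge c\sigma e^{-\|\bm u_\nu\|^2/(2\sigma^2)},
\end{equation}
and the sum $\Pi_*$ of all these probabilities satisfies
\begin{equation}\label{eq:total}
 \Pi_*\ge c_\eta\sigma e^{-C\eta/\sigma^2}T\Gamma_W\ge e^{-2K/\sigma^2}.
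\end{equation}

Let $E_0=\Omega\cap\{\cT>T\}$. Take $G_\nu$ from Proposition~\ref{pr:noise} at $(x_\alpha,(j+1)S^2)$, with a tolerance so small that outputs are tracked within $\eta/2$. If $\bm\xi\in G_\nu$, then $\bm\xi+\bm u_\nu/\sigma$ either lies outside $\Omega$ or causes a violation. In both cases it lies outside $E_0$. The Cameron--Martin formula gives
\begin{align*}
 \PP(E_\nu\cap E_0)&=e^{-\|\bm u_\nu\|^2/(2\sigma^2)}\,\EE\big[e^{-\|\bm u_\nu\|X_\nu/\sigma}\\
 &\qquad\times1_{\{X_\nu\ge0\}}1_{E_0}(\bm\xi+\bm u_\nu/\sigma)\big]\\
 &\le e^{-\|\bm u_\nu\|^2/(2\sigma^2)}\PP(G_\nu^c)\le C_\eta\sigma\,\PP(E_\nu),
\end{align*}
where the last step uses~(\ref{eq:trial}). For any subfamily of the $E_\nu$ whose probabilities sum to $\Pi$, independence now yields
\begin{equation}\label{eq:lower}
 \PP(\cT\le T)\ge1-e^{-\Pi}-C_\eta\sigma\Pi-e^{-3K/\sigma^2}.
\end{equation}
Let $\Pi_0=\log(2/\varepsilon)$, and choose a subfamily with $\min\{\Pi_*,\Pi_0\}\le\Pi\le\Pi_0+1$. Then $1-e^{-\Pi}\ge\Pi/(\Pi_0+2)$. For small $\sigma$, (\ref{eq:total}) and~(\ref{eq:lower}) give $\PP(\cT\le T)\ge\Pi/(2\Pi_0+4)$. Since $\Gamma_W\ge\Gamma$, this proves the lower bound in~(\ref{eq:main}). If $T\Gamma\ge e^{\varepsilon/\sigma^2}$, then $\Pi\ge\Pi_0$, and~(\ref{eq:lower}) gives $\PP(\cT>T)\le\varepsilon$.

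\emph{Remaining cases.} If $N>e^{K/\sigma^2}$, then $\PP(\cT>T)\le\varepsilon$ by~(\ref{eq:huge}). If $N\le e^{K/\sigma^2}<T$, the same follows from the case $T=e^{K/\sigma^2}$. Indeed, $\Gamma\ge e^{-\varepsilon/\sigma^2}\Gamma_W\ge e^{-(W_*+\varepsilon)/\sigma^2}$ and $K\ge W_*+2\varepsilon$. In both cases $T\Gamma_W\ge1$ by~(\ref{eq:Wbounds}). Hence $\min\{1,T\Gamma\}$ lies in $[e^{-\varepsilon/\sigma^2},1]$ and $\PP(\cT\le T)$ lies in $[1/2,1]$, which gives~(\ref{eq:main}). This completes the proof.

\section{Quadratic measures and critical noise}\label{sec:appl}
Let $\mathcal P_\alpha$ be the long time variance of output $\alpha$ in the linearized model with $\sigma=1$. This is a quadratic performance measure of the kind studied in~\cite{Coletta18}, and it is obtained from a Lyapunov equation. Let $r_\alpha$ be the distance from $0$ to the complement of $I_\alpha$.

\begin{corollary}[Tight limits]\label{co:quad}\ \\
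Under its assumptions, Theorem~\ref{thm:main} also holds with $\Gamma_W$ in place of $\Gamma$, and
\begin{equation}\label{eq:quad}
 \Big|W_\alpha-\frac{r_\alpha^2}{2\mathcal P_\alpha}\Big|\le Cr_\alpha^3,\qquad c\le\mathcal P_\alpha\le C .
\end{equation}
\end{corollary}
\begin{proof}
The first claim follows from Proposition~\ref{pr:local}(iii). The standard deviation of a Wiener integral is the norm of its kernel. Hence $\mathcal P_\alpha^{1/2}$ is the supremum of the linearized output over all times and all controls with $\|\bm u\|\le1$. The proofs of Proposition~\ref{pr:control}(i) and (iii) apply to the linear system and give $c\le\mathcal P_\alpha\le C$.

The difference between the nonlinear and linear responses to $\bm u$ solves $\cL\bm\psi=\bm Bg(\bm y^u)$, and $|g(\bm y^u)|\le C\|\bm u\|^2$. By~(\ref{eq:peak}), the two outputs differ by at most $C\|\bm u\|^2$. For small $r_\alpha$, no control of norm below $r_\alpha\mathcal P_\alpha^{-1/2}-Cr_\alpha^2$ can thus reach the limit. A nearly maximizing control of the right sign, with norm $r_\alpha\mathcal P_\alpha^{-1/2}+Cr_\alpha^2$, does reach it. For $r_\alpha\ge c$ the claim follows from~(\ref{eq:Wbounds}).
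\end{proof}

For tight limits, the exponents are therefore set to leading order by the ratios $r_\alpha^2/\mathcal P_\alpha$ of individual outputs, and not by a variance summed over the network. This extends the type of ranking found in~\cite{Nesti18} to nonlinear swing dynamics, with an error independent of $N$. For uniform $m,d,p,\tau$, the modal variances of~\cite{Coletta18} give, for a line $e=(i,j)$,
\[
 \mathcal P_e=p^2\sum_{l\ge2}\frac{(v^{(l)}_i-v^{(l)}_j)^2\,(m+d\tau)}{\lambda_ld\,(m/\tau+d+\lambda_l\tau)},
\]
where $\lambda_l$ and $\bm v^{(l)}$ are the eigenvalues and orthonormal eigenvectors of $\bm L$. To leading order in small $\tau$, this is $\tau p^2/d$ times the resistance distance between $i$ and $j$.

\begin{corollary}[Critical noise]\label{co:crit}\ \\
In the setting of Theorem~\ref{thm:main}, and after adjusting $\sigma_0$ and $T_0$,
\begin{align*}
 \PP(\cT\le T)&\le\varepsilon&&\textrm{if }\ \sigma^2\log(NT)\le cr^2,\\
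 \PP(\cT\le T)&\ge1-\varepsilon&&\textrm{if }\ \sigma^2\log(NT)\ge C.
\end{align*}
Suppose that Assumption~\ref{as:load}(b) holds and that the group also preserves the outputs and their limits. Then the two thresholds may be replaced by $V-2\varepsilon$ and $V+2\varepsilon$, where $V=\min_\alpha V_\alpha$.
\end{corollary}
\begin{proof}
There are between $N-1$ and $CN$ outputs. The first claim follows from~(\ref{eq:Wbounds}) and Corollary~\ref{co:quad}, applied with an error parameter small compared with $\varepsilon$ and $r^2$. In the periodic case every orbit of outputs has at least $cN$ elements. Hence $\Gamma$ lies between $cNe^{-V/\sigma^2}$ and $CNe^{-V/\sigma^2}$, and Theorem~\ref{thm:main} applies.
\end{proof}

Consider an unloaded ring with fixed parameters, observed for a time polynomial in $N$. With high probability it has no violation, and hence no phase slip, for $\sigma^2$ up to a constant times $1/\log N$. The scale $1/N$ suggested by the total energy and by the criterion of~\cite{Tyloo19} is thus far too pessimistic for large rings.

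\section{CONCLUSION}\label{sec:concl}
Under Assumptions~\ref{as:local}--\ref{as:load}, the rate of limit violations under weak colored noise is, to exponential accuracy, a sum of local Arrhenius rates. This holds at every network size, although the spectral gap vanishes and the stationary law is unknown. For tight limits, local quadratic performance measures give the exponents to leading order.

Several questions remain open. The theorem gives no prefactors. It concerns the first violation, which bounds the time of the first phase slip only from below. For loaded networks without periodicity it needs the gain condition~(c), and we have not determined how far that condition can be weakened. Dense Kron reduced graphs, nodes without inertia or without noise, and spatially correlated or non-Gaussian fluctuations are not covered.

\section{APPENDIX}
\subsection{Local energy inequalities}
Let $\cL\bm v=0$ on $Q_s$ with $s\ge8$, and write $\bm y=\bm B^\top\bm v$. Choose $\chi_i(t)\in[0,1]$ equal to $1$ on $Q_{s/2}$, and vanishing outside $\cB_{s-1}$ and at the initial time of $Q_s$. We can arrange that $|\dot\chi_i|\le C/s^2$, and that $|\chi_i-\chi_j|\le C/s$ across lines. For $e=(i,j)$ put $\chi_e^2=(\chi_i^2+\chi_j^2)/2$. For $\lambda=0$ or $\lambda=1/(2\kappa^2)$, define
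\begin{align*}
 \mathcal E={}&\tfrac12\sum\nolimits_i\chi_i^2(m_i\dot v_i^2+2\lambda m_iv_i\dot v_i+\lambda d_iv_i^2)\\
 &+\tfrac12\sum\nolimits_e\chi_e^2w_ey_e^2 .
\end{align*}
Since $\lambda m_i\le d_i/2$, the expression in parentheses is comparable to $\dot v_i^2+\lambda v_i^2$. We multiply the equation at node $i$ by $\chi_i^2\hat v_i$, where $\hat v_i=\dot v_i+\lambda v_i$, and sum over $i$. This gives
\begin{align}
 \dot{\mathcal E}&+\sum\nolimits_i\chi_i^2(d_i-\lambda m_i)\dot v_i^2+\lambda\sum\nolimits_e\chi_e^2w_ey_e^2\nonumber\\
 &\le-\tfrac12\sum\nolimits_{e=(i,j)}w_ey_e(\chi_i^2-\chi_j^2)(\hat v_i+\hat v_j)\nonumber\\
 &\quad+Cs^{-2}\sum\nolimits_{\cB_s}(a[\bm v]+\lambda v^2).\label{eq:energy}
\end{align}
We have $|\chi_i^2-\chi_j^2|\le C\chi_e/s$ and $\chi_e\le\min\{\chi_i,\chi_j\}+C/s$. We apply Young's inequality to the first term on the right. For $\lambda=0$ we absorb one part into the damping sum, and for $\lambda>0$ into the sum over lines. In both cases the other part has the form of the last term. Integration in time yields
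\begin{align}
 &\sup_t\sum_{\cB_{s/2}}a[\bm v]+\|\dot{\bm v}\|^2_{Q_{s/2}}\le\frac{C}{s^2}[\bm v]_{Q_s}^2,\label{eq:cac1}\\
 &\sup_t\sum_{\cB_{s/2}}(v^2+a[\bm v])+[\bm v]^2_{Q_{s/2}}\nonumber\\
 &\hspace{28mm}\le\frac{C}{s^2}\big(\|\bm v\|_{Q_s}^2+[\bm v]_{Q_s}^2\big),\label{eq:cac2}
\end{align}
where $t$ ranges over the times of $Q_{s/2}$.

\subsection{Proof of Proposition~\ref{pr:linear}}
First let $\cL\bm\psi=0$ on $Q_R$, and put $Y=[\bm\psi]_{Q_R}$. We may assume $s\le R/64$, since otherwise~(\ref{eq:decay}) is trivial. The derivative $\bm v=\dot{\bm\psi}$ solves the same homogeneous equation. By~(\ref{eq:cac1}) for $\bm\psi$, we have $\|\bm v\|_{Q_{R/2}}\le CY/R$. The equation for $\bm\psi$ gives $[\bm v]_{Q_{R/2}}\le CY$. Now~(\ref{eq:cac2}) on $Q_{R/2}$ improves this to $[\bm v]_{Q_{R/4}}\le CY/R$. A second application, on $Q_{R/4}$, bounds $\bm v$ and $\dot{\bm v}$. At all times of $Q_{R/8}$ we obtain
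\begin{gather*}
 \|\dot{\bm\psi}\|_{\cB_{R/8}}+\|\bm L\bm\psi\|_{\cB_{R/8}}\le CY/R^2,\\
 \|\bm B^\top\bm\psi\|_{\cB_{R/8}}\le CY/R,
\end{gather*}
where we used $\bm L\bm\psi=-\bm M\dot{\bm v}-\bm D\bm v$ and, for the second line, (\ref{eq:cac1}). Apply~(\ref{eq:space}) with radii $s$ and $\sqrt{sR}\le R/8$. Since $\gamma\le1/2$ and $s\ge1$,
\[
 \|\bm B^\top\bm\psi\|_{\cB_s}+\|\dot{\bm\psi}\|_{\cB_s}\le C(s/R)^\gamma\,Y/R .
\]
Squaring and integrating over a time $s^2$ proves~(\ref{eq:decay}) in the homogeneous case.

In general, set $\bm h$ to zero outside $\cB_R$, and $\bm f$ to zero on lines with no end in $\cB_R$. Let $\bm\psi^h$ and $\bm\psi^f$ be the responses of the whole linear network to $\bm h$ and to $\bm B\bm f$, started from rest at the initial time of $Q_R$. We repeat the computation~(\ref{eq:energy}) with $\chi\equiv1$. Its right side is then $\hat{\bm v}^\top\bm h$ or $(\bm B^\top\hat{\bm v})^\top\bm f$. With $\lambda=0$ we get $\sup_t\sum_ia[\bm\psi^h]\le C\|\bm h\|^2_{Q_R}$, so that $[\bm\psi^h]_{Q_R}\le CR\|\bm h\|_{Q_R}$. With $\lambda>0$ and $|\bm B^\top\hat{\bm v}|^2\le C\sum_ia[\bm v]$, we get $[\bm\psi^f]_{Q_R}\le C\|\bm f\|_{Q_R}$. The remainder $\bm\psi-\bm\psi^h-\bm\psi^f$ solves the homogeneous equation on $Q_R$, and~(\ref{eq:decay}) follows.

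For~(\ref{eq:point}), apply the inequality $X(t)^2\le2\int_{t-1}^t(X^2+\dot X^2)$ to $X=\dot\psi_x$ and to $X=(\bm B^\top\bm\psi)_e$ for $e\ni x$. The derivative $\ddot\psi_x$ is bounded through the equation at node $x$, and the derivative of each line angle involves only frequencies in $\cB_1(x)$.

\end{document}
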